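# A SCALING LAW AND ASYMPTOTICALLY OPTIMAL CONTROLS FOR RESTLESS MULTI-ARMED, MULTI-ACTION BANDITS OVER HORIZONS OF EVERY LENGTH

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the optimal cost of a restless multi-armed, multi-action bandit problem as the number $\theta$ of bandits grows, uniformly over all horizons $T$. The bandits have finitely many states and stationary or periodic data, and nothing is assumed about their transition matrices. Per bandit and period, the optimal cost exceeds the value of the linear programming relaxation by $\Gamma(\ln T/\theta)+o(1)$. Here $\Gamma$ is a continuous nondecreasing function on $[0,\infty]$ with $\Gamma(0)=0$, which we characterize through a deterministic variational problem. We construct controls that attain this cost, including in the range where no control attains the linear programming bound. The same function governs discounted costs, and its value at infinity gives the limit of the optimal long-run average cost.

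*Keywords:* Restless bandit; asymptotic optimality; long horizon; multichain model; large deviations

2020 Mathematics Subject Classification: Primary 90C40; Secondary 60F10, 90B36

## 1. Introduction

We find the large-population limit of the optimal cost of a restless multi-armed bandit problem (RMABP), with no restriction on the length of the horizon or on the recurrence structure of the bandits. In an RMABP, $\theta$ controlled Markov chains share a budget that must be respected in each of $T$ periods. Since Whittle (1988), the standard way to prove a control asymptotically optimal has been to compare it with a linear program (LP) in which the budget holds only in expectation.

This comparison succeeds in two settings. For long-run average cost it succeeds under assumptions on the dynamics, such as unichain or global attractor conditions. For a finite horizon it needs no such assumption. Zayas-Cabán, Jasin and Wang (2019) proved this for their randomized assignment control (RAC), and they stressed that their guarantee survives when $T$ grows polynomially in $\theta$. Their observation raises the question of whether a theory without structural assumptions can reach all horizons.

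The LP cannot supply such a theory. A fluctuation of probability $e^{-\gamma\theta}$ is invisible to the LP, yet it occurs repeatedly once $T$ is much larger than $e^{\gamma\theta}$. If it makes the budget insufficient, some bandits may be harmed permanently. A good control must weigh its everyday cost against its ability to recover from such events. We solve this trade-off to leading order. Writing $v_\theta(T)$ and $v^D(T)$ for the optimal cost and the LP value per bandit and period, we prove that

$$\lim_{\theta\to\infty}\ \sup_{T\ge1}\ \Big|\,v_\theta(T)-v^D(T)-\Gamma\Big(\frac{\ln T}{\theta}\Big)\Big|=0 .$$

Our contributions are the following.

1. We establish this law for every instance and identify $\Gamma$ by a variational problem that involves neither $\theta$ nor $T$. The function is continuous on all of $[0,\infty]$. Thus the loss relative to the LP has no jumps, and no scale other than the exponential one affects it.

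2. We construct controls that are asymptotically optimal at every horizon. Their optimality is measured against the true optimum, so they need no indexability, unichain, aperiodicity or attractor property.

3. We prove a rounding result of independent interest. An integer population can follow a fractional one forever with bounded error, even if an adversary chooses the transitions.

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 treats exponential horizons, and Section 5 computes $\Gamma$ in an example. Section 6 covers all longer horizons and proves the main theorem. Section 7 discusses what remains open. The longer proofs are in the appendices.

## 2. Related literature

For a fixed horizon, asymptotically optimal controls were given by Hu and Frazier (2017), Zayas-Cabán *et al.* (2019) and Brown and Smith (2020). Sharper convergence results appear in Gast *et al.* (2024) and Fu *et al.* (2026). Brown and Zhang (2022) obtain a loss per period that depends only logarithmically on $T$. All of these works compare a control with a relaxation, so they concern the point $\ln T/\theta=0$ of our law. Lemma 1 below is a bound of this type, and we claim no novelty for it.

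For long-run average cost, Weber and Weiss (1990) and Verloop (2016) assume a global attractor. That assumption was removed by Hong *et al.* (2023, 2024), and faster rates under further conditions are given by Hong *et al.* (2026). The closest results to ours are those of Yan (2024) and Goldsztajn and Avrachenkov (2024), which include some multichain models. They too give sufficient conditions for attaining an LP bound. We differ from this literature in covering instances where that bound is unattainable, and in covering every joint limit of $\theta$ and $T$.

We use several known ideas. Resynchronizing bandits with simulated partners is due to Hong *et al.* (2023). Gradually moving mass into an optimally operated subpopulation appears in Hong *et al.* (2024), Yan (2024), and Goldsztajn and Avrachenkov (2024). The decomposition in Lemma 2 is classical; see Ross and Varadarajan (1991) and de Alfaro (1997). Lemma 7 adapts the entropy argument for conditioned product measures of Csiszár (1984).

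Describing exponential time scales through cycles goes back to Freidlin and Wentzell (2012), and our condition (P2) is a truncated form of the max-balancing of Schneider and Schneider (1991). Dupuis *et al.* (2019) study a different large-deviation control problem for many agents, with a risk-sensitive exit-time cost. Bounded online rounding is known for assignment sequences (Tijdeman (1980), Angel *et al.* (2009)). In Lemma 5 the rounded objects also keep moving under adversarial control.

## 3. Fixed population model

There are $\theta$ bandits, a finite state set $\mathbb J$, and a finite action set $\mathbb A$ containing the passive action $0$. A *pair* is $u=(j,a)\in\mathbb J\times\mathbb A$. A bandit at pair $u$ incurs the cost $c(u)\in[0,1]$ and moves according to $p(u,\cdot)$, independently of the others. Initially $\theta n_j$ bandits are in state $j$, where $n$ is a probability vector. We let $\theta$ range over the multiples of a fixed integer, so that these numbers are integers.

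Let $Y_t(u)$ count the bandits at pair $u$ in period $t$. A control is nonanticipating, may be randomized, and must satisfy almost surely

$$\ell(Y_t)\le\theta,\qquad\text{where }\ \ell(y)=\max_{1\le k\le K}w_k\cdot y. \tag{1}$$

The vectors $w_k$ have entries in $[0,L]$, with $L\ge1$. Our one requirement concerns the constraints: *whenever the actions given to some of the bandits satisfy (1), the remaining bandits can be given actions so that (1) still holds.* Any bandit whose action we leave unspecified is treated in this way.

The requirement holds if action $0$ uses no resources, as with a limit of $b\theta$ active bandits. It also holds for Whittle's constraint that exactly $b\theta$ bandits be active, where $0<b<1$ and $b\theta$ is an integer. For that constraint take $w_1=1\{a\ne0\}/b$ and $w_2=1\{a=0\}/(1-b)$. Periodic budgets, costs and transitions, and finitely many types of bandit, are included by enlarging the state. We omit the terminal penalty of Zayas-Cabán *et al.* (2019), which contributes $O(1/T)$ per bandit and period.

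The cost of a control $\pi$ and the optimal cost are

$$v^\pi_\theta(T)=\frac1{\theta T}\,\mathbb E^\pi\sum_{t=1}^Tc\cdot Y_t,\qquad v_\theta(T)=\min_\pi v_\theta^\pi(T).$$

Throughout, $|\cdot|$ is the $\ell^1$ norm of a vector, and $\bar y(j)=\sum_ay(j,a)$. A *kernel* $q$ assigns to each pair $u$ a probability vector $q(u,\cdot)$ whose support is contained in that of $p(u,\cdot)$. We write $yq=\sum_uy(u)q(u,\cdot)$. The LP relaxation is

$$v^D(T)=\min\Big\{\frac1T\sum_{t=1}^Tc\cdot y_t:\ \ y_t\ge0,\ \ \bar y_1=n,\ \ \bar y_{t+1}=y_tp,\ \ \ell(y_t)\le1\Big\}. \tag{2}$$

A bandit *follows* a sequence $(y_t)$ if, in state $j$ and period $t$, it takes action $a$ with probability $y_t(j,a)/\bar y_t(j)$. Its action is arbitrary if $\bar y_t(j)=0$. This is the randomization used by RAC.

**Lemma 1.** *For all $\theta$ and $T$,*
$$0\le v_\theta(T)-v^D(T)\le L\sqrt{\frac{\ln(K\theta T)}{2\theta}}+\frac1\theta .$$

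*Proof.* The vectors $\mathbb EY_t/\theta$ are feasible in (2), which gives the first inequality. Let $\delta$ be the first term on the right; we may assume $\delta<1$. Retain each bandit independently with probability $1-\delta$, and let the retained bandits follow an optimal solution of (2). By Hoeffding's inequality, they ever violate (1) with probability at most $KTe^{-2\delta^2\theta/L^2}=1/\theta$. If a violation is about to occur, use arbitrary feasible actions from then on. The other bandits add at most $\delta$ to the cost. □

We next describe the structure of a single bandit. An *end component* is a set of pairs whose transitions stay among the states occurring in the set and connect those states strongly. A pair is *internal* if it lies in an end component, and a state is internal if it has an internal action. The union of two end components that share a state is an end component. Hence, under uniformly chosen internal actions, the internal states split into closed communicating classes.

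Let $D$ be a common multiple of their periods. From now on we append the *clock* $t\bmod D$ to the state, and *class* means a communicating class of the resulting chain. Internal actions keep a bandit in its class. The *class masses* of a vector are its totals over the classes.

**Lemma 2.** (a) *There are $H\ge1$ and $\rho>0$ such that, after $H$ uniformly chosen internal actions, a bandit occupies each state of its class that has the correct clock with probability at least $\rho$.*

(b) *There is $C_0$ such that, under any control, the expected total number of periods a given bandit spends at non-internal pairs is at most $C_0$.*

*Proof.* Each class has period $D$, and its cyclic subclasses are given by the clock. This proves (a). For (b), consider one unconstrained bandit. Under a deterministic stationary rule the recurrent pairs are internal, so the expected count is finite. Let $C_0$ be its maximum over these rules and all initial states. Such a rule maximizes the discounted count among all controls. Now let the discount factor increase to $1$. □

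## 4. Guided assignment control

We first define the variational problem. With KL denoting relative entropy, let

$$R(y,q)=\sum_uy(u)\,\mathrm{KL}\big(q(u,\cdot)\,\|\,p(u,\cdot)\big).$$

A population $\theta y$ moves according to $q$ with probability roughly $e^{-\theta R(y,q)}$. Let $\mathbb Y$ be the compact set of probability vectors $y$ on internal pairs that have a single clock value and satisfy $\ell(y)\le1$. For $v,v'\in\mathbb Y$ put

$$I_\epsilon(v,v')=\min\{R(v,q):\ |vq-\bar v'|\le\epsilon\},\qquad\min\varnothing=\infty.$$

Call $x$ *$\epsilon$-reachable* if there are $y_1,\dots,y_t\ge0$ with $\bar y_1=n$, $\bar y_{s+1}=y_sp$, $\ell(y_s)\le1+\epsilon$, and $|\bar y_t-x|\le\epsilon$.

**Definition.** Consider a finite set $\mathbb V\subset\mathbb Y$ of *nodes* with common class masses, a function $W:\mathbb V\to[0,\infty)$, and a cycle $Z_0$ in $\mathbb V$, called *home*. Cycles are directed and simple, and loops are allowed. The *height* of an edge $(v,v')$ is $W(v)+I_\epsilon(v,v')$, and the height of a cycle is the largest height of its edges. These data form a *$(\gamma,\epsilon)$-plan* if the following hold.

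- **(P1)** Home has height at most $\epsilon$ and contains a node $v_0$ such that $\bar v_0$ is $\epsilon$-reachable.
- **(P2)** Whenever $v\in\mathbb V$ and a kernel $q$ satisfy $W(v)+R(v,q)<\gamma-\epsilon$, some cycle of height at most $W(v)+R(v,q)+\epsilon$ contains an edge $(v,v')$ with $|vq-\bar v'|\le\epsilon$.

The *cost* of the plan is the average of $c\cdot v$ over the nodes of home.

One should think of $e^{-\theta W(v)}$ as the fraction of time spent at $v$. An outcome with $W(v)+R(v,q)<\gamma$ then occurs many times within $e^{\gamma\theta}$ periods. Condition (P2) says that it can be undone as often as it occurs. The steps that undo it may themselves be improbable.

For $0<\gamma<\infty$, let $\Phi_\epsilon(\gamma)$ be the infimum of the costs of $(\gamma,\epsilon)$-plans, and set

$$\Phi(\gamma)=\sup_{\epsilon>0}\Phi_\epsilon(\gamma)=\lim_{\epsilon\downarrow0}\Phi_\epsilon(\gamma). \tag{3}$$

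This function is nondecreasing. Define $\Phi(0)$ and $\Phi(\infty)$ as its limits, and let $\Gamma=\Phi-\Phi(0)$.

The next lemma replaces the LP bound. Its proof, in Appendix A.2, extracts a plan from an optimal control.

**Lemma 3.** *Let $0<\epsilon<\gamma<\infty$. For all large $\theta$ and all $T\ge e^{(\gamma-\epsilon/2)\theta}$, we have $\Phi_\epsilon(\gamma)\le v_\theta(T)+\epsilon$.*

Conversely, a sufficiently accurate plan yields a control, which we call *guided assignment control* (GAC). Its parameters, targets and coupling are specified in Appendix A.4.

**Algorithm 1.** (*GAC.*)

1. Give each cycle of the plan a weight that decreases exponentially with its height. The weights define a Markov chain on $\mathbb V$, called the *guide*.
2. Use randomized assignment to bring the population close to $\theta\bar v_0$. Select about $(1-\delta)\theta$ bandits, and give each a simulated *partner* in the same state.
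3. In each later period, do the following.
   - (a) Move a few partners within their classes to meet the current target. Give the partners actions in the proportions of the guide's current node.
   - (b) A selected bandit in the same state as its partner takes the partner's action, and the partner copies its transition. Any other selected bandit takes a uniformly chosen internal action, and its partner's transition is simulated.
   - (c) Draw the guide's next node from a coupling with the partners' transitions, and update the target.
4. If step 2 fails, an outcome is not covered by the plan, or (1) is about to be violated, use arbitrary feasible actions from then on.

**Lemma 4.** *Let $0<\gamma<\infty$ and $0<\delta<1/2$. There are $\gamma'>\gamma$, a number $\theta_0$, and a plan such that GAC, which does not depend on $T$, satisfies*
$$v_\theta^{\rm GAC}(T)\le\Phi(\gamma)+4\delta\qquad\text{for }\theta\ge\theta_0,\quad\theta_0\le T\le e^{\gamma'\theta}.$$

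The strict inequality $\gamma'>\gamma$ is what rules out jumps in $\Phi$.

**Theorem 1.** *If $\theta\to\infty$ and $\ln T/\theta\to\gamma\in(0,\infty)$, then $v_\theta(T)\to\Phi(\gamma)$. The function $\Phi$ is continuous on $[0,\infty]$. Moreover,*
$$\Phi(0)=\lim_{T\to\infty}v^D(T)\qquad\text{and}\qquad0\le\Gamma(\gamma)\le L\sqrt{\gamma/2}.$$

*Proof.* The convergence follows from Lemmas 3 and 4. A $(\gamma-\epsilon,\epsilon)$-plan is a $(\gamma,2\epsilon)$-plan, so $\Phi_{2\epsilon}(\gamma)\le\Phi(\gamma-\epsilon)$. This gives left continuity. Taking $T=\lfloor e^{\gamma'\theta}\rfloor$ in Lemma 4 gives $\Phi(\gamma')\le\Phi(\gamma)+4\delta$, and hence right continuity. Continuity at $0$ and $\infty$ holds by definition.

Now fix $\gamma$, let $T\to\infty$, and choose $\theta$ with $\ln T/\theta\to\gamma$. By Lemma 1, every limit point of $v^D(T)$ lies in $[\Phi(\gamma)-L\sqrt{\gamma/2},\,\Phi(\gamma)]$. Letting $\gamma\downarrow0$ identifies the limit as $\Phi(0)$, and the bound on $\Gamma$ follows. □

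## 5. An example

Let the states be *healthy*, *ill* and *lost*, and fix a rational $b\in(0,1)$. A healthy bandit, or an ill bandit that is treated, is ill in the next period with probability $b$ and healthy otherwise. An untreated ill bandit is lost forever. Lost bandits cost $1$ per period, and there are no other costs. At most $b\theta$ bandits can be treated in a period, and $n=(1-b,b,0)$. Then $v^D(T)=0$ for all $T$.

For $m\in[b,1]$ let

$$g(m)=b\ln\frac1m+(m-b)\ln\frac{m-b}{m(1-b)}.$$

This function decreases from $b\ln(1/b)$ to $0$. For $m>b$, more than $b\theta$ out of $m\theta$ bandits fall ill with probability $e^{-\theta g(m)+o(\theta)}$. We claim that

$$\Gamma(\gamma)=\begin{cases}1-g^{-1}(\gamma),&\gamma\le b\ln(1/b),\\ 1-b,&\gamma\ge b\ln(1/b).\end{cases}$$

Take $T=\lfloor e^{\gamma\theta}\rfloor$. If $m=b$ or $g(m)>\gamma$, a union bound shows that $\lfloor m\theta\rfloor$ bandits can be kept throughout with probability tending to $1$. Suppose instead that $m>b$ and $g(m)<\gamma$. While at least $m\theta$ bandits remain, each period forces a loss with probability at least $e^{-\theta g(m)-o(\theta)}$. So fewer than $m\theta$ remain after an expected time $o(T)$. This proves the claim.

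As $\gamma\downarrow0$ we get $\Gamma(\gamma)\sim\sqrt{2\gamma(1-b)/b}$. Thus the square root in Theorem 1 is sharp, and the LP bound can fail at every positive $\gamma$.

## 6. Arbitrarily long horizons

GAC accepts an exponentially small risk in each period. For superexponential horizons we need a control that, once started, never fails. Its construction rests on the following game.

An integer population $X_t\ge0$ and a fractional population $x_t\ge0$ occupy internal states, with $|X_1-x_1|\le|\mathbb J|$. Only internal pairs may be used. Each period has four moves.

1. An opponent chooses $y_t\ge0$ with $\bar y_t=x_t$.
2. We choose an integer $Y_t\ge0$ with $\bar Y_t=X_t$.
3. The opponent moves each bandit to any possible successor. With $\hat q_t$ the resulting empirical kernel, $X_{t+1}=Y_t\hat q_t$.
4. We choose a kernel $q_t$, and $x_{t+1}=y_tq_t$.

**Lemma 5.** *There is a constant $C_1$, depending only on the supports of $p$, and a strategy that guarantees*
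$$\sum_{u,j}\big|Y_t(u)\hat q_t(u,j)-y_t(u)q_t(u,j)\big|\le C_1\qquad\text{for all }t. \tag{4}$$

This lets us design the control for a fractional population, where convexity is available.

**Lemma 6.** *For $0<\delta<1/3$ there are $\theta_0$ and a control $\pi$, not depending on $T$, such that $v_\theta^\pi(T)\le\Phi(\infty)+4\delta$ for all $\theta,T\ge\theta_0$.*

Both lemmas are proved in Appendix B. We can now state the main result.

**Theorem 2.** *For every instance of the model of Section 3,*
$$\lim_{\theta\to\infty}\ \sup_{T\ge1}\ \big|v_\theta(T)-v^D(T)-\Gamma(\ln T/\theta)\big|=0. \tag{5}$$
*Moreover, for each $\delta>0$ one can partition $[0,\infty)$ into finitely many intervals and assign to each a control from Lemma 1, 4 or 6 with the following property. For all large $\theta$ and every $T$, the control assigned to $\ln T/\theta$ costs at most $v_\theta(T)+\delta$.*

*Proof.* By compactness, it suffices to check (5) along sequences with $\theta\to\infty$ and $\ln T/\theta\to\gamma\in[0,\infty]$. For $\gamma=0$, use Lemma 1 and the continuity of $\Gamma$. For $0<\gamma<\infty$, use Theorem 1. For $\gamma=\infty$, Lemma 3 applies with every finite depth and gives $\liminf v_\theta(T)\ge\Phi(\infty)$. Lemma 6 gives the matching upper bound, and $v^D(T)\to\Phi(0)$.

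By (5) and continuity, each $\gamma\in[0,\infty]$ has a neighborhood on which one control is $\delta$-optimal for all large $\theta$. It comes from Lemma 1 if $\gamma=0$, from Lemma 6 if $\gamma=\infty$, and from Lemma 4 otherwise. Finitely many of these neighborhoods cover $[0,\infty]$. □

**Remarks 1.** (*Theorem 2.*) (a) For fixed $\theta$, the limit $\lim_Tv_\theta(T)$ is the optimal long-run average cost (Puterman (1994, Chapter 9)). By (5), it tends to $\Phi(\infty)$ as $\theta\to\infty$.

(b) The limits in $\theta$ and $T$ therefore commute exactly when $\Gamma\equiv0$. If they do not, the failure already appears at some horizon $e^{\gamma\theta}$ with $\gamma<\infty$.

(c) For each $\delta>0$ there is $\gamma<\infty$ such that, for large $\theta$, the optimal cost at every horizon $T\ge e^{\gamma\theta}$ is within $\delta$ of its long-run value.

The same function describes discounted costs.

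**Proposition 1.** *As $\theta,T\to\infty$ in any manner,*
$$\min_\pi\frac1{\theta T}\,\mathbb E^\pi\sum_{t\ge1}\Big(1-\frac1T\Big)^{t-1}c\cdot Y_t\ -\ \Phi\Big(\frac{\ln T}\theta\Big)\ \to\ 0 .$$

*Proof.* The normalized discounted cost of $\pi$ equals $\mathbb Ev_\theta^\pi(N)$, where $\mathbb P(N=k)=kT^{-2}(1-1/T)^{k-1}$. The ratio $N/T$ is tight in $(0,\infty)$, so Theorems 1 and 2 give the lower bound. For the upper bound, pass to a subsequence with $\ln T/\theta\to\gamma$ and use the control of Lemma 4 or 6, neither of which depends on the horizon. If $\gamma=0$, apply Lemma 4 with an arbitrarily small positive value. □

## 7. Closing remarks

For an arbitrary finite-state bandit, the leading-order gap between the optimal cost and the LP bound depends on the population and the horizon only through $\ln T/\theta$. The resulting cost is attained by controls built from finitely many deterministic plans.

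Our results have three limitations. We give no rate of convergence in (5). Plans can be large, and we make no claim that they can be computed efficiently. Finally, the population is fixed and the data are stationary or periodic. Some regularity in time is needed: if illness in Section 5 could strike only in a sparse set of periods, the number of those periods would take the place of $T$. Budgets driven by an exogenous Markov chain and dynamic populations are natural next cases.

## Appendix A. Proofs of the results in Section 4

### A.1. Preliminaries

Fix $R_0\ge1$ bounding $\mathrm{KL}(q(u,\cdot)\|p(u,\cdot))$ over all kernels and pairs. Pinsker's inequality gives

$$|yq-yp|\le\sqrt{2R(y,q)}\qquad\text{for }y\ge0,\ |y|\le1. \tag{6}$$

Let $Y\ge0$ be an integer vector with $|Y|\le\theta$. Its *outcome* is the empirical kernel $\hat q$ of one transition, with $\hat q(u,\cdot)=p(u,\cdot)$ if $Y(u)=0$. Both the number of such $Y$ and the number of outcomes of each are at most $N_\theta=(\theta+1)^{|\mathbb J|^2|\mathbb A|}$. By the method of types (Cover and Thomas (2006, Section 11.1)), every possible outcome $q$ satisfies

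$$N_\theta^{-1}e^{-R(Y,q)}\le\mathbb P(\hat q=q)\le e^{-R(Y,q)}. \tag{7}$$

By rounding and uniform continuity, every kernel $q^*$ has a possible outcome $q$ with

$$\sum_uY(u)\,|q(u,\cdot)-q^*(u,\cdot)|=O(1),\qquad R(Y,q)\le R(Y,q^*)+o(\theta), \tag{8}$$

uniformly in $Y$ and $q^*$.

**Lemma 7.** (a) *If $\mathbb P(Y_t=\theta y)\ge e^{-\theta\eta}$ for some control and some $t$, then $\bar y$ is $L\sqrt{2\eta}$-reachable.*

(b) *If $x$ is $\epsilon$-reachable and $\epsilon<1/2$, there are a fixed $t_0$ and controls such that $|\bar Y_{t_0}/\theta-x|\le6\epsilon$ with probability tending to $1$ as $\theta\to\infty$.*

*Proof.* (a) Let $\mathbb P'$ be the law of the states and actions conditioned on $Y_t=\theta y$. Then $\mathrm{KL}(\mathbb P'\|\mathbb P)\le\theta\eta$. Put $y_s=\mathbb E'Y_s/\theta$, so that $\ell(y_s)\le1$ and $y_t=y$. Define kernels $q_s$ by letting $y_s(u)q_s(u,j)$ be the $\mathbb P'$-expected fraction of bandits moving from $u$ to $j$ in period $s$.

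Apply the chain rule for relative entropy and discard the terms for the actions. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Convexity then gives $\sum_{s<t}R(y_s,q_s)\le\eta$.

A single bandit that starts from $n$, follows $(y_s)$ and moves by $(q_s)$ has marginals $y_s$. The relative entropy of its path, with respect to the path of a bandit that moves by $p$ instead, is the sum just bounded. By Pinsker's inequality, the marginals of the latter bandit are all within $\sqrt{2\eta}$ of the $y_s$. They form the required sequence.

(b) Retain each bandit with probability $1-2\epsilon$, and let the retained bandits follow the sequence that reaches $x$. Their expected use of each resource is at most $(1-\epsilon)\theta$. The claim follows from the law of large numbers. □

### A.2. Proof of Lemma 3

All $o(\cdot)$ terms below are uniform in $T$ and the control. Take an optimal control, extend it to period $T+1$, and put

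$$f(y,y')=\frac1T\sum_{t=1}^T\mathbb P(Y_t=\theta y,\ Y_{t+1}=\theta y'),\qquad f(y)=\sum_{y'}f(y,y').$$

Then $v_\theta(T)=\sum_yf(y)\,c\cdot y$.

Cut each trajectory $(Y_t/\theta)$ at the periods in which it is outside $\mathbb Y$. By Lemma 2(b), the expected number of these is at most $C_0\theta$. Erasing loops splits each piece into cycles and a path with at most $N_\theta$ edges. Hence $f$ is the sum of a circulation on $\mathbb Y$ and a nonnegative remainder of total mass at most

$$(C_0\theta+1)(N_\theta+2)/T\le e^{-(\gamma-\epsilon/2)\theta+o(\theta)}. \tag{9}$$

Write the circulation as $\sum_Z\alpha_Z1_Z$, using at most $N_\theta^2$ cycles, where $1_Z$ indicates the edges of $Z$. Class masses are constant along each of these cycles.

The cycles with $\alpha_Z<1/(\theta N_\theta^3)$ carry total mass at most $1/\theta$. So some cycle $Z_0$ has $\alpha_{Z_0}\ge1/(\theta N_\theta^3)$ and average cost at most $v_\theta(T)+o(1)$. Let $\mathbb V$ consist of the $v\in\mathbb Y$ that have $f(v)>0$ and the class masses of $Z_0$. Set $W(v)=-\theta^{-1}\ln f(v)$.

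By (7), $f(v,v')\le N_\theta f(v)e^{-\theta I_\epsilon(v,v')}$. Consequently every cycle $Z\subset\mathbb V$ in the decomposition satisfies

$$\operatorname{height}(Z)\le-\theta^{-1}\ln\alpha_Z+o(1). \tag{10}$$

In particular $Z_0$ has height $o(1)$. Each of its nodes has probability $e^{-o(\theta)}$ in some period, so Lemma 7(a) gives (P1).

For (P2), suppose $s=W(v)+R(v,q)<\gamma-\epsilon$. By (7) and (8), some $v'$ satisfies $|vq-\bar v'|=o(1)$ and $f(v,v')\ge e^{-\theta s-o(\theta)}$. For large $\theta$ this is more than twice the bound (9). The edge therefore lies on a cycle of the decomposition with $\alpha_Z\ge e^{-\theta s-o(\theta)}$. That cycle lies in $\mathbb V$, and (10) bounds its height by $s+o(1)$. □

### A.3. Two coupling lemmas

Consider at most $\theta$ partners that take internal actions and move by $p$. Before each period some of them may be *edited*, that is, moved to another state with the same class and clock. Their actions and edits depend only on their own history and on independent randomization. Real bandits start in the states of their partners and act as in step 3(b) of Algorithm 1, ignoring (1).

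**Lemma 8.** *For all $\sigma,\gamma>0$ there is $\kappa\in(0,1)$ with the following property. If at most $2\kappa\theta$ partners are edited per period, then, in any given period, more than $\sigma\theta$ bandits differ from their partners with probability at most $e^{-(\gamma+1)\theta}$.*

*Proof.* We obtain the same joint law by generating the partners' whole history first. Each bandit then copies its partner while the two agree, and otherwise uses private randomness. Given the partners' history, the bandits are independent.

Choose $M$ with $(1-\rho)^{M\sigma/2}\le e^{-(\gamma+1)}/2$, and then $\kappa$ with $2\kappa(MH+1)\le\sigma/2$. At most $\sigma\theta/2$ partners were edited in the last $MH+1$ periods. By Lemma 2(a), any other partner differs from its bandit with conditional probability at most $(1-\rho)^M$. More than $\sigma\theta/2$ of them do so with probability at most $2^\theta(1-\rho)^{M\sigma\theta/2}$. □

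**Lemma 9.** *Let $P$ and $Q$ be distributions on finite sets $\Omega$ and $\Omega'$, with a compatibility relation between these sets. Suppose that subsets $\Omega_0\subset\Omega$ and $\Omega_0'\subset\Omega'$ satisfy the following.*

1. *Every element of $\Omega_0$ is compatible with every element of $\Omega_0'$.*
2. *Each $\omega\notin\Omega_0$ has a compatible $\omega'$ with $Q(\omega')\ge|\Omega|P(\omega)$.*
3. *Each $\omega'\notin\Omega_0'$ has a compatible $\omega$ with $P(\omega)\ge|\Omega'|Q(\omega')$.*

*Then $P$ and $Q$ have a coupling supported on compatible pairs.*

*Proof.* By the max-flow min-cut theorem, it suffices to show $P(B)\le Q(B')$ for nonempty $B\subset\Omega$, where $B'$ is the set of elements compatible with some element of $B$. If $B$ misses $\Omega_0$, apply condition 2 to its most likely element. Otherwise $\Omega'\setminus B'$ misses $\Omega_0'$. If this set is nonempty, condition 3 applied to its most likely element gives $\omega\notin B$ with $P(\omega)\ge1-Q(B')$. □

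### A.4. Proof of Lemma 4

The partners will represent a part $\xi$ of the current node, of mass $1-\delta$. The budget assigned to the remaining mass pays for the bandits that differ from their partners. We use an entropy to ensure that this remaining mass always carries enough of the load.

**Step 1: constants.** For $0\le\xi\le x$ with $|x|=1$ and $|\xi|=1-\delta$, put

$$G(\xi,x)=\sum_j\xi_j\ln\frac{\delta\,\xi_j}{(1-\delta)(x_j-\xi_j)}\in[0,\infty].$$

This is the relative entropy of $\xi$ with respect to $x-\xi$ rescaled to the same mass. We use the same definition for vectors on pairs. There is $s\in(0,\delta]$ such that

$$\ell(v)\le1\ \text{ and }\ G(y,v)\le\gamma+5\quad\Longrightarrow\quad\ell(y)\le1-s. \tag{11}$$

Indeed, the pairs $(y,v)$ on the left form a compact set, by lower semicontinuity. On this set $v-y$ is positive wherever $y$ is, so $\ell(y)<1$.

Take $\kappa$ from Lemma 8 with $\sigma=s/(2L)$, and define

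$$G_\kappa(\xi,x)=G\big((1-\kappa)\xi+\kappa(1-\delta)x,\ x\big).$$

Convexity gives $G_\kappa\le(1-\kappa)G$. The ratios inside the logarithms in $G_\kappa$ are bounded, so $G_\kappa$ is continuous on its compact domain. Choose $0<\eta<\kappa/10$ such that $G_\kappa$ changes by at most $\kappa$ when each argument moves by at most $10\eta$.

Finally, take $\epsilon$ sufficiently small in terms of these constants, and fix a $(\gamma,\epsilon)$-plan of cost at most $\Phi(\gamma)+\delta$. Below, $\theta$ is large. The constants in $O(\epsilon)$ may depend on the instance and on $\gamma,\delta,\kappa,\eta$, but not on the plan.

**Step 2: the guide.** Put $\beta=(1+\eta)\theta$ and define the circulation

$$f=e^{\beta\epsilon}1_{Z_0}+\sum_Ze^{-\beta\operatorname{height}(Z)}1_Z,$$

where the sum runs over all cycles in $\mathbb V$. Let $f(v)=\sum_{v'}f(v,v')$. The guide starts at $v_0$ and has transition matrix $Q(v,v')=f(v,v')/f(v)$ on the nodes with $f(v)>0$.

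We have $f(v,v')\le e^{-\beta(W(v)+I_\epsilon(v,v')-3\epsilon)}$. Since $f(\cdot)$ is invariant for $Q$ and $f(v_0)\ge e^{\beta\epsilon}$, in every period

$$\mathbb P(\text{guide is at }v)\le f(v)\le e^{-\beta(W(v)-4\epsilon)}. \tag{12}$$

For the same reason, in each period the guide uses an edge outside home with probability at most a constant times $e^{-\beta\epsilon}$.

If $W(v)<\gamma-\epsilon$, then (P2) with $q=p$ gives $f(v)\ge e^{-\beta(W(v)+\epsilon)}$. Hence

$$Q(v,v')\le e^{-\beta(I_\epsilon(v,v')-4\epsilon)}. \tag{13}$$

If $W(v)+R(v,q)<\gamma-\epsilon$, then (P2) and (12) give a node $v'$ with

$$|vq-\bar v'|\le\epsilon,\qquad Q(v,v')\ge e^{-\beta(R(v,q)+5\epsilon)}. \tag{14}$$

**Step 3: the partners.** Apply Lemma 7(b) to $\bar v_0$. In each state $j$ select as many bandits as are available, up to $\lfloor(1-\delta)\theta\bar v_0(j)\rfloor$. With probability tending to $1$, the total shortfall from $(1-\delta)\theta$ is at most $7\epsilon\theta$.

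When the guide is at $v$, we maintain a target $\xi$ satisfying

$$\kappa(1-\delta)\bar v\le\xi\le\bar v,$$

whose class masses are $1-\delta$ times those of the plan. Initially $\xi=(1-\delta)\bar v_0$. Put $y(j,a)=\xi_jv(j,a)/\bar v(j)$, with $0/0=0$, and $z=v-y$.

Rescale $\theta y$ in each class to the number of partners in that class, and round. This gives an integer vector $Y$, supported where $v$ is, with $|Y-\theta y|\le8\epsilon\theta$. The error does not accumulate, because the class counts never change. Edit the partners to the configuration $\bar Y$ and give them the actions $Y$.

**Step 4: coupling the guide with the outcome.** For an outcome $q$ of $Y$, let $r(q)=R(y,q)$. By (7), its probability is $P(q)=e^{-\theta(r(q)+O(\epsilon))}$. Call $q$ *uncovered* if

$$W(v)+\frac{r(q)}{1+2\eta}\ge\gamma-\epsilon .$$

Call $q$ and $v'$ *compatible* if $q$ is uncovered, or if

$$|yq+zq'-\bar v'|\le10\eta\qquad\text{for }q'=p\text{ or }q'=q. \tag{15}$$

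We claim that $P$ and $Q(v,\cdot)$ have a coupling supported on compatible pairs. This is trivial if $W(v)\ge\gamma-\epsilon$. Otherwise we apply Lemma 9, with $\Omega'$ the support of $Q(v,\cdot)$. Let $\Omega_0$ consist of the uncovered outcomes and those with $r(q)\le\eta^2/2$. Let $\Omega_0'=\{v'\in\Omega':I_\epsilon(v,v')\le\eta^2/2\}$.

*Condition 1.* This follows from (6), using $q'=p$.

*Condition 2.* Let $q\notin\Omega_0$. Define $q^\circ$ by $v(u)q^\circ(u,\cdot)=y(u)q(u,\cdot)+z(u)p(u,\cdot)$, and put $\tilde q=(q^\circ+2\eta p)/(1+2\eta)$. Convexity gives $R(v,\tilde q)\le r(q)/(1+2\eta)$. Also $|v\tilde q-yq-zp|\le4\eta$. So (14), applied to $\tilde q$, gives a compatible $v'$ with

$$Q(v,v')\ge e^{-\theta((1-\eta/2)r(q)+O(\epsilon))}\ge N_\theta P(q).$$

The last inequality holds because $r(q)>\eta^2/2$ and $\epsilon$ is small.

*Condition 3.* Let $v'\in\Omega'\setminus\Omega_0'$. Take $q^*$ attaining $I=I_\epsilon(v,v')$, and round it to an outcome $q$ by (8). Since $y\ge\kappa v/2$ and $|Y-\theta y|\le8\epsilon\theta$, we have $|vq-vq^*|=O(\epsilon)$. Thus (15) holds with $q'=q$. Since $y\le v$ and $I>\eta^2/2$, (7), (8) and (13) give

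$$P(q)\ge e^{-\theta(I+O(\epsilon))}\ge|\mathbb V|\,Q(v,v').$$

This proves the claim. After observing $q$, draw $v'$ from its conditional law under the coupling. The guide then has transition matrix $Q$. For the analysis, after an uncovered outcome let the guide continue independently and let the partners continue without edits.

**Step 5: updating the target.** If $q$ is covered, take $q'$ as in (15) and put $\xi^\circ=yq$ and $x^\circ=yq+zq'$. Truncate $\xi^\circ$ at $\bar v'$, and put the removed mass back within the same classes without exceeding $\bar v'$. There is room because all nodes have the same class masses. The result $\tilde\xi$ satisfies $|\tilde\xi-\xi^\circ|\le|x^\circ-\bar v'|\le10\eta$. The new target is

$$\xi'=(1-\kappa)\tilde\xi+\kappa(1-\delta)\bar v'.$$

It has the properties required in Step 3. The number of edits needed is at most $(10\eta+2\kappa+16\epsilon)\theta/2\le2\kappa\theta$. The initial edit obeys the same bound, so Lemma 8 applies.

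The chain rule and the data processing inequality give $G(\xi^\circ,x^\circ)\le G(\xi,\bar v)+r(q)$ for either choice of $q'$. Therefore

$$G(\xi',\bar v')=G_\kappa(\tilde\xi,\bar v')\le G_\kappa(\xi^\circ,x^\circ)+\kappa\le(1-\kappa)\big(G(\xi,\bar v)+r(q)\big)+\kappa. \tag{16}$$

**Step 6: failure probability and cost.** Write $G_t$ and $r_t$ for the values in period $t$, up to the first uncovered outcome. Set $r_t=0$ outside this phase. Choose $M$ with $R_0(1-\kappa)^M/\kappa\le1$. Since $G$ starts at $0$, (16) gives

$$G_t\le2+r_{t-1}+\dots+r_{t-M}.$$

By (7), the conditional expectation of $e^{R(Y,\hat q)}$ in each period is at most $N_\theta$. Markov's inequality now yields

$$\mathbb P(r_{t-1}+\dots+r_{t-M}>\gamma+3)\le N_\theta^Me^{-\theta(\gamma+3-O(\epsilon))}\le e^{-(\gamma+1)\theta}.$$

Outside this event $G(y,v)=G_t\le\gamma+5$. Outside the event of Lemma 8 as well, (11) bounds the load of the selected bandits by $(1-s+8L\epsilon+s/2)\theta\le\theta$.

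By (12), the first uncovered outcome occurs in a given period with probability at most

$$\sum_v\exp\big\{-\theta\big[(1+\eta)W(v)+(1+2\eta)(\gamma-\epsilon-W(v))^+-O(\epsilon)\big]\big\}\le e^{-\theta((1+\eta)\gamma-O(\epsilon))}.$$

Put $\gamma'=\gamma+\min\{\eta\gamma,1\}/2$. For small $\epsilon$, the probability of any failure within $e^{\gamma'\theta}$ periods tends to $0$.

Before a failure, the cost in a period with the guide at $v$ is at most $(c\cdot v+\delta+\sigma+15\epsilon)\theta\le(c\cdot v+2\delta)\theta$. In any $|Z_0|$ consecutive periods the guide traverses home with probability $1-o(1)$, uniformly in time. The start-up has fixed length. The cost of GAC is thus at most $\Phi(\gamma)+3\delta+o(1)$ as $\theta,T\to\infty$ with $T\le e^{\gamma'\theta}$. □

## Appendix B. Proofs of the results in Section 6

### B.1. Proof of Lemma 5

We build a polytope in which the discrepancy can be kept. Over a block of periods we can gain slack in all its constraints except those of a chain of nested sets. We then round so that the constraints of that chain are not harmed.

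**Step 1: a game on discrepancies.** Let $S$ be the set of internal states and $S'$ the set of internal pairs. A period consists of two half-steps, from the layer $S$ to the layer $S'$ and back. The discrepancy $E$ is $X-x$ on $S$ and $Y-y$ on $S'$. We ignore the integrality of $Y$ until Step 5.

- In the first half-step, if $E(j)<0$, we split $X(j)$ in the proportions of $y(j,\cdot)$. Otherwise we copy $y(j,\cdot)$ and distribute the surplus as we please.
- In the second half-step, if $E(u)\ge0$, we set $q(u,\cdot)=\hat q(u,\cdot)$. Otherwise we copy the moves of the $Y(u)$ bandits and distribute the remaining mass as we please.

The left side of (4) then equals $|Y-y|$, so it suffices to keep $|E|$ bounded. In each half-step, each entry of $E$ is distributed over its successors by us or by the opponent, according to its sign. The opponent moves first. The sum of the entries is preserved, and $|E|$ cannot increase.

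For a function $g$ on the next layer define, in the two half-steps respectively,

$$(\Lambda g)(j)=\min_{a:(j,a)\in S'}g(j,a),\qquad(\Lambda g)(u)=\max_{j:\,p(u,j)>0}g(j).$$

Suppose we minimize, and the opponent maximizes, the inner product of $g$ with the next discrepancy. Each entry is optimized separately, and the value is $E\cdot\Lambda g$.

After the opponent's move, the vectors we can produce form a compact convex set. By separation, we can force the next discrepancy into a polyhedron $\mathcal G=\{E':g_i\cdot E'\le b_i\text{ for all }i\}$ if and only if

$$E\cdot\Lambda\Big(\sum_i\lambda_ig_i\Big)\le\sum_i\lambda_ib_i\qquad\text{for all }\lambda\ge0. \tag{17}$$

Denote the set of these $E$ by $\mathfrak B\mathcal G$. The left side of (17) is piecewise linear in $\lambda$. Hence finitely many $\lambda$, independent of $b$ and $E$, suffice, and $\mathfrak B\mathcal G$ is a polyhedron. For nonempty $\mathcal G$, (17) is equivalent to $E\cdot\Lambda g\le\sup_{E'\in\mathcal G}g\cdot E'$ for all $g$. Consequently

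$$\mathfrak B(k\mathcal G)=k\,\mathfrak B\mathcal G\quad(k>0),\qquad\mathfrak B\mathcal G_1+\mathfrak B\mathcal G_2\subset\mathfrak B(\mathcal G_1+\mathcal G_2). \tag{18}$$

A *tree* of depth $d$ is a finite rooted tree with all leaves at depth $d$, labeled as follows. Each leaf has a label $\lambda1_B$, with $\lambda>0$ and $B\subset S$. The label of any other node is $\Lambda$ applied to the sum of its children's labels. Write $E(B)=E\cdot1_B$. Iterating (17) shows that from $E$ we can force $E'(B)\le b(B)$ for all $B\subset S$ after $d$ half-steps if and only if

$$E\cdot(\text{root label})\le\sum_{\text{leaves}}\lambda\,b(B) \tag{19}$$

for all trees of depth $d$. Again finitely many trees, independent of $b$, suffice.

**Step 2: the polytope.** The map $\Lambda$ is monotone and sends indicators to indicators, so it acts on sets. It commutes with taking level sets: $\{\Lambda g>s\}=\Lambda\{g>s\}$, and likewise with $\ge$.

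Some power of the one-period map on subsets of $S$ is idempotent. Call this power $\pi$, and call the corresponding number of periods a *round*. Let $\mathcal A$ be the family of sets fixed by $\pi$. It contains $\varnothing$, $S$, and every $\pi B$. For $A\in\mathcal A$ put

$$\varphi_A(f)=\max_{S\setminus A}f\quad(A\ne S),\qquad\psi_A(f)=\min_Af\quad(A\ne\varnothing),$$

$$h(B)=\sum_{A\ne S}\varphi_A(1_B)-\sum_{A\ne\varnothing}\psi_A(1_B).$$

Each $\varphi_A(1_B)$ and each $-\psi_A(1_B)$ is submodular in $B$, and $h(\varnothing)=h(S)=0$. For a family $\mathcal F$ of sets define

$$\mathcal E(\mathcal F,\eta)=\{E:\ E(S)=0,\ \ E(B)\le h(B)-\eta1\{B\notin\mathcal F\}\text{ for all }B\subset S\}.$$

Let $\mathcal E$ be this polytope for $\eta=0$. It is nonempty: place a unit of positive mass outside each $A\ne S$ and a unit of negative mass inside each $A\ne\varnothing$.

A *block* consists of $|S|^2+1$ rounds; let $d$ be its number of half-steps. At each layer of a block, we let $A\in\mathcal A$ stand for its image under the maps $\Lambda$ from the last layer. At the ends of rounds this image is $A$ itself. In particular, the images of a nonempty proper $A$ are nonempty and proper.

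If a node of a tree has label $f$ and its children have labels $g_1,\dots,g_r$, commutation with level sets gives

$$\varphi_A(f)\le\varphi_A\Big(\sum_ig_i\Big)\le\sum_i\varphi_A(g_i),\qquad\psi_A(f)\ge\psi_A\Big(\sum_ig_i\Big)\ge\sum_i\psi_A(g_i). \tag{20}$$

For $E\in\mathcal E$ and a tree of depth $d$ with root label $f$, it follows that

$$E\cdot f=\int_0^\infty E(\{f>s\})\,ds\le\int_0^\infty h(\{f>s\})\,ds=\sum_A\varphi_A(f)-\sum_A\psi_A(f)\le\sum_{\text{leaves}}\lambda h(B). \tag{21}$$

Call the tree *tight* for $E$ if equality holds throughout (21). Then equality holds in (20) at every node.

**Step 3: every leaf set of a tight tree lies in $\mathcal A$.** Define

$$A^+(f)=A\cup\{f\ge\varphi_A(f)\}\supsetneq A,\qquad A^-(f)=A\cap\{f>\psi_A(f)\}\subsetneq A.$$

Equality in (20) has two consequences. A maximizer of $\sum_ig_i$ outside $A$ maximizes each $g_i$ there, and a minimizer on $A$ minimizes each $g_i$ there. Hence, for each child,

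$$A^+(f)\subset\Lambda A^+(g_i),\qquad A^-(f)\supset\Lambda A^-(g_i).$$

Fix a path from the root to a leaf, and let $f_0,f_1,\dots$ be its labels at the ends of rounds. Then

$$A^+(f_i)\subset\pi A^+(f_{i+1}),\qquad A^-(f_i)\supset\pi A^-(f_{i+1}). \tag{22}$$

For $A\subsetneq A'$ in $\mathcal A$ we always have $\varphi_A\ge\psi_{A'}$. Call $(A,A')$ *flat* at a node if equality holds there. In a tight tree the nonnegative difference $\varphi_A-\psi_{A'}$ is additive over children, so flatness passes to descendants.

Suppose $A\ne S$, and either $A=\varnothing$ or $\psi_A(f_i)\ge\varphi_A(f_i)$ for all $i\ge i_0$. By (22), the sets $\pi A^+(f_i)$ increase with $i$ and are nonempty for $i\ge1$. So for some $i\in[i_0+1,\,i_0+|S|]$,

$$A':=\pi A^+(f_i)=\pi A^+(f_{i+1})\supset A^+(f_i)\supsetneq A.$$

If $\psi_{A'}(f_i)<\varphi_A(f_i)$, then $A^+(f_i)\subset(A')^-(f_i)$. By (22) this gives

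$$A'\subset\pi(A')^-(f_i)\subset(A')^-(f_{i-1}),$$

which is impossible. Thus $(A,A')$ is flat from $i$ onward. If $A'\ne S$, then $\psi_{A'}=\varphi_A\ge\varphi_{A'}$ from $i$ onward, and we can repeat the argument with $A'$.

Starting from $A=\varnothing$ and $i_0=0$, at most $|S|$ repetitions give a chain $\varnothing=A_0\subsetneq\dots\subsetneq A_r=S$ whose consecutive pairs are flat at the leaf. The leaf label is therefore constant on each $A_{k+1}\setminus A_k$, with values nonincreasing in $k$. So the leaf set is one of the $A_k$.

Only finitely many trees are needed in (19). At a vertex of $\mathcal E$, lowering $h$ outside $\mathcal A$ does not affect the tight trees, and the other trees have positive slack. By convexity there is $\eta>0$ with

$$\mathcal E\subset\mathfrak B^d\,\mathcal E(\mathcal A,4\eta). \tag{23}$$

In particular, $\mathcal E^\circ:=\mathcal E(\mathcal A,\eta)$ is nonempty.

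**Step 4: slack outside a chain.** For $E\in\mathcal E^\circ$ let $\mathcal C(E)=\{B:E(B)=h(B)\}\subset\mathcal A$. We claim that this family is a chain. If $B_1,B_2\in\mathcal C(E)$, submodularity forces $B_1\cap B_2\in\mathcal C(E)$ and

$$h(B_1)+h(B_2)=h(B_1\cap B_2)+h(B_1\cup B_2).$$

If the two sets were incomparable, the term $\varphi_A$ with $A=B_1\cap B_2\in\mathcal A$ would make the left side strictly larger. This proves the claim.

In a tree that is tight for $E$, (21) shows that all upper level sets of the root label lie in $\mathcal C(E)$. Consecutive level sets are flat at the root, and hence at every leaf. As in Step 3, every leaf set is one of them. Arguing as for (23), we find $\eta'>0$ such that each vertex $E$ of $\mathcal E^\circ$ lies in $\mathfrak B^d\mathcal E(\mathcal C(E),\eta')$.

Let $1/\nu$ be twice the number of vertices of $\mathcal E^\circ$. Any $E\in\mathcal E^\circ$ can be written as $\nu E_1+(1-\nu)E_2$, with $E_1$ a vertex and $E_2\in\mathcal E^\circ$. Put $\mathcal C=\mathcal C(E_1)$. By (18) and (23),

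$$E\in\mathfrak B^d\mathcal T,\qquad\text{where }\ \mathcal T=\mathcal E(\mathcal C,\nu\eta')\cap\mathcal E(\mathcal A,2\eta). \tag{24}$$

**Step 5: rounding.** At each layer, let $\mathcal N(r)$ be the set of zero-sum vectors $e$ with $|e|\le r$ and $e(B)\le0$ for all $B\in\mathcal C$. Let $g=\sum_{B\in\mathcal C}1_B$. Because the sets are nested, a move that is optimal for $g$ is optimal for every $1_B$ at once. Hence from $\mathcal N(r)$ we can force $\mathcal N(r)$ at the next layer.

After each first half-step, round the desired action counts down. Give the leftover bandits in state $j$ an internal action minimizing $g(j,\cdot)$. If this pair lies in $B\in\mathcal C$, so do all internal pairs of state $j$. The rounding error therefore lies in $\mathcal N(2|S'|)$.

Put $r=d|S'|$ and $k=r/\min\{\eta,\nu\eta'\}$. Choose an $\ell^1$ ball $\mathcal O$ about the origin, large enough that every permitted initial discrepancy lies in $k\mathcal E^\circ+\mathcal O$. Suppose the discrepancy lies in this set at the start of a block, and choose $\mathcal C$ and $\mathcal T$ by (24). By (18), after $i$ half-steps that include $i'$ roundings, we can keep it in

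$$k\,\mathfrak B^{d-i}\mathcal T+\mathcal N(2i'|S'|)+\mathcal O.$$

At the end of the block it lies in $k\mathcal T+\mathcal N(r)+\mathcal O$. The error in $\mathcal N(r)$ is nonpositive on the sets of $\mathcal C$. On every other set it is absorbed by the slack in $k\mathcal T$. Thus $k\mathcal T+\mathcal N(r)\subset k\mathcal E^\circ$, and the argument repeats. Within a block $|E|$ grows by at most $r$, so $|E|$ is bounded for all time. □

### B.2. Proof of Lemma 6

**Step 1: a safe orbit.** Call a set $\mathbb S\subset\mathbb Y$ *safe* if, for each $y\in\mathbb S$ and each kernel $q$, some $y'\in\mathbb S$ has $\bar y'=yq$. Unions and closures of safe sets are safe. Safety is also preserved by taking convex combinations of elements with the same clock. So the largest safe set $\mathbb Y^*$ is compact, and it is convex for each clock value.

For each integer $i\ge2$ take an $(i,1/i)$-plan of cost at most $\Phi(\infty)+1/i$. Consider all subsequential limits of sequences of nodes, one from each plan, along which $W$ stays bounded. These limits form a safe set. Indeed, for a fixed $q$ and large $i$, (P2) supplies a node $v'$ with $|vq-\bar v'|\le1/i$ and $W(v')\le W(v)+R_0+1$.

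Home nodes have $W\le1/i$, so their largest distance from $\mathbb Y^*$ tends to $0$. By (6), each home edge satisfies $|vp-\bar v'|\le1/i+\sqrt{2/i}$, and it advances the clock by one. Average the home nodes separately for each clock value and pass to a subsequence. We obtain $y_0,\dots,y_{D-1}\in\mathbb Y^*$, with common class masses $m$, such that

$$y_\tau p=\bar y_{\tau+1\bmod D},\qquad\frac1D\sum_\tau c\cdot y_\tau\le\Phi(\infty).$$

Along a further subsequence the nodes $v_0$ converge to some $y^\circ\in\mathbb Y^*$. It has class masses $m$, and $\bar y^\circ$ is $\epsilon$-reachable for every $\epsilon>0$.

**Step 2: the control.** By Lemma 7(b) with small $\epsilon$, after a fixed time we can select $\lfloor(1-2\delta)\theta\bar y^\circ(j)\rfloor$ bandits in each state $j$, with probability tending to $1$. If this fails, use arbitrary feasible actions. Otherwise the selected bandits use Lemma 5 to track a fractional population that starts at $(1-2\delta)\theta\bar y^\circ$.

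Put $\delta'=\delta/L$ and $\mu=1-2\delta-\delta'$. At clock $\tau$, we write the fractional population, divided by $\theta$, as the sum of three parts:

$$\lambda\bar y_\tau+(\mu-\lambda)\bar z+F.$$

Here $0\le\lambda\le\mu$, the vector $z\in\mathbb Y^*$ has class masses $m$, and $F\ge0$ has class masses $\delta'm$. Initially $\lambda=0$, $z=y^\circ$ and $F=\delta'\bar y^\circ$.

The three parts use the actions $\lambda y_\tau$, the actions $(\mu-\lambda)z$, and uniformly split internal actions, respectively. Their total $y$ satisfies $\ell(y)\le\mu+L\delta'\le1-\delta$. By (4), for large $\theta$ the selected bandits always satisfy (1).

Let $q$ be the kernel supplied by Lemma 5, and put $\Delta=\sum_uy(u)|q(u,\cdot)-p(u,\cdot)|$. By (4) and the variance bound for multinomial counts, $\mathbb E\Delta=O(\theta^{-1/2})$ in every period. Below, $C$ denotes constants independent of $\theta$ and time.

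Let $\eta\in[0,1]$ be the least number with $q(u,\cdot)\ge(1-\eta)p(u,\cdot)$ on the support of $y_\tau$. Since $y\ge\lambda y_\tau$, we have $\lambda\eta\le C\Delta$. On that support, $q=(1-\eta)p+\eta q'$ for some kernel $q'$. So the first part becomes

$$\lambda(1-\eta)\bar y_{\tau+1}+\lambda\eta\,y_\tau q'.$$

Transfer the last term to the second part. By safety and convexity of $\mathbb Y^*$, that part keeps its required form.

At the end of every $H$ periods, let $\Sigma$ be the sum of $\Delta$ over those periods. Lemma 2(a) gives $F\ge(\rho\delta'-C\Sigma)\bar y_\tau$. Put

$$\alpha=\min\{\mu-\lambda,\ (\rho\delta'-C\Sigma)^+\}.$$

Transfer $\alpha\bar y_\tau$ from the third part to the first, and $\alpha\bar z$ from the second part to the third. These transfers change only the decomposition, and they preserve the required class masses. Over the $H$ periods, $\lambda$ changes to a value $\lambda'$ with

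$$\mu-\lambda'\le(\mu-\lambda-\rho\delta')^++C\Sigma\le(1-\rho\delta')(\mu-\lambda)+C\Sigma.$$

Thus $\mathbb E(\mu-\lambda)$ is bounded by a geometrically decaying term plus $O(\theta^{-1/2})$.

The cost of all the bandits in a period is at most $(c\cdot y_\tau+\mu-\lambda+3\delta)\theta+O(1)$. Averaging over time gives at most $\Phi(\infty)+3\delta+o(1)$ as $\theta,T\to\infty$, with no restriction on their relative size. □
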